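# A Short Proof for Speed Scaling Under a Sum Power Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Online scheduling on speed-scalable servers that share a power budget is studied, with flow time + energy as the objective and power function $s^\alpha$, $\alpha>1$. The algorithm Fractional-LCFS-EQUI serves the most recent $\beta$ fraction of the outstanding jobs at equal speed. Vaze and Nair used a potential function to show that it is constant competitive for a suitable $\beta$. We give a short direct proof, which puts a price on energy and compares the bills of the algorithm and the optimum one job at a time. The proof works for every $\alpha>1$ and every $\beta\in(0,1)$. For $2\le\alpha\le3$ and $\beta=1/6$, it lowers the bound on the competitive ratio from $693$ to $38.4$.

## 1. Introduction

With *speed scaling*, a server can finish its jobs sooner by drawing more power, so a scheduler has to trade the total response time of the jobs (the flow time) against energy. We consider an unlimited pool of servers, where speed $s$ requires power $s^\alpha$, $\alpha>1$, and the total power is capped at all times. The *flow time + energy* problem is to minimize the sum of the two costs, and the *flow time* problem is to minimize the first alone. The latter also models parallelizable jobs that run at rate $k^{1/\alpha}$ on a share $k$ of a divisible pool of servers.

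Vaze and Nair [11] proved that both problems admit an online algorithm whose competitive ratio depends only on $\alpha$, without resource augmentation. In this paper, we give a simpler proof of their theorem.

**Prior Work.** The algorithm of [11], Fractional-LCFS-EQUI, selects jobs by the latest-arrival rule of Edmonds and Pruhs [4], which was combined with speed scaling on one server in [2]. Its analysis uses a potential function, adapted from [6], that is built from the ranks and the remaining sizes of the jobs. Three lemmas control the jumps and the drift of the potential, and a case analysis with two auxiliary constants completes the proof. Vaze [10] extended this approach to the flow time of multi-phase jobs. For flow time alone, Edmonds [3] had earlier shown that a different algorithm, EQUI, is $2^{\alpha/(\alpha-1)}$-competitive (see the account in [10]).

The work closest to ours in technique is the monotone price framework of Jäger, Lindermayr and Zondervan [8], which builds on the dual fitting analyses of [1, 5, 7]. They bound a job's payments by its waiting time up to some instant, and by a price per unit of work after that instant. They then average over the optimum's processing of the job. Lemma 4 below follows this pattern. Their criterion concerns weighted flow time, and it needs the algorithm to be faster than the optimum. Pricing a resource by the online queue length is also a known idea [1], and Lagrangian methods for speed scaling appear in [9].

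What we add is a single price on *energy*, common to all jobs, under which the algorithm's bill equals its flow time. The AM-GM inequality, used in [11] for jobs that arrive together, then leaves only a $1/\alpha$ fraction of the optimum's bill in the comparison. This factor takes the place of extra speed.

Our contributions are as follows.

- For every $\alpha>1$ and $\beta\in(0,1)$, we prove that Fractional-LCFS-EQUI is constant competitive for both problems. This includes Theorem 9 and Corollary 10 of [11]. The proof has no potential function, ranks, remaining sizes or case analysis, and the only outside fact it uses is the AM-GM inequality.
- For $\alpha\ge2$ and $\beta=1/6$, our bounds are $38.4$ for flow time + energy and $19.2$ for flow time. The bounds in [11], for $2\le\alpha\le3$, are $693$ and $345$.
- When all jobs are available at time $0$, the same argument recovers the bounds of [11] for EQUI.

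## 2. Problem Formulation

Fix $\alpha>1$ and a power budget $\mathbf p>0$. The input is a finite set of jobs, where job $j$ has arrival time $a_j\ge0$ and size $w_j>0$. Each job occupies at most one server at a time, and preemption is free. A schedule therefore consists of speeds $s_j(t)\ge0$ and completion times $d_j$, where $s_j$ vanishes outside $[a_j,d_j)$ and $\int s_j(t)\,dt=w_j$. It is feasible if
$$P_{\rm sum}(t):=\sum_j s_j(t)^\alpha\le\mathbf p\qquad\text{for all }t.$$

Job $j$ is *outstanding* during $[a_j,d_j)$, and $n(t)$ is the number of outstanding jobs. The flow time and the energy are
$$F=\sum_j(d_j-a_j)=\int n(t)\,dt,\qquad E=\int P_{\rm sum}(t)\,dt .$$
The two problems ask for a feasible schedule that minimizes $F+E$ and $F$, respectively.

**Metric.** The symbols above will refer to the online algorithm. We write $s_j^o$, $d_j^o$, $P^o_{\rm sum}$, $F_o$ and $E_o$ for the same quantities under the offline optimum $\mathsf{OPT}$, of which we use only that it is feasible and finishes every job. An algorithm is $\mu$-competitive if its cost is at most $\mu$ times that of $\mathsf{OPT}$ on every input.

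## 3. Online Job Arrivals

### 3.1 Algorithm Fractional-LCFS-EQUI

The algorithm of [11] has a parameter $\beta\in(0,1)$.

**Scheduling:** At time $t$, serve the $m(t)=\lceil\beta n(t)\rceil$ outstanding jobs that arrived last, with ties broken in a fixed order.

**Speed:** Divide the power $\min\{n(t),\mathbf p\}$ equally among them, so that each served job has
$$s_j(t)^\alpha=\frac{\min\{n(t),\mathbf p\}}{m(t)}.$$
For the flow time problem, divide the whole budget $\mathbf p$ instead.

This schedule is feasible. While any job is outstanding, the total speed is at least $\min\{1,\mathbf p\}^{1/\alpha}$, so every job finishes and $F<\infty$.

Our bounds are stated in terms of
$$\kappa=\frac1\beta\left(\frac{\alpha}{\alpha-1}+(1-\beta)^{-1/(\alpha-1)}\right).$$

**Theorem 1.** *For every $\alpha>1$ and $\beta\in(0,1)$, Fractional-LCFS-EQUI is $2\kappa$-competitive for the flow time + energy problem. In particular, for $\alpha\ge2$ and $\beta=1/6$, it is $38.4$-competitive.*

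**Corollary 2.** *For every $\alpha>1$ and $\beta\in(0,1)$, Fractional-LCFS-EQUI is $\kappa$-competitive for the flow time problem. In particular, for $\alpha\ge2$ and $\beta=1/6$, it is $19.2$-competitive.*

*Discussion:* The constant $\kappa$ does not depend on the jobs or on $\mathbf p$, and it decreases with $\alpha$. Other values of $\beta$ can give smaller bounds. For instance, $\beta=1/2$ gives $\kappa\le8$ for all $\alpha\ge2$. The choice $\beta=1-1/\alpha$ gives $\kappa\le\frac{\alpha}{\alpha-1}\left(\frac{\alpha}{\alpha-1}+e\right)$ for all $\alpha>1$, since $\alpha^{1/(\alpha-1)}\le e$.

### 3.2 Proof of Theorem 1

Let one unit of energy at time $t$ cost
$$h(t)=\max\{1,\ n(t)/\mathbf p\},$$
and bill both schedules at this same price. Job $j$ then pays at rate
$$b_j(t)=h(t)\,s_j(t)^\alpha\ \text{ under the algorithm},\qquad b_j^o(t)=h(t)\,s^o_j(t)^\alpha\ \text{ under }\mathsf{OPT}.$$

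Since $h(t)\min\{n(t),\mathbf p\}=n(t)$, each of the $m(t)$ jobs served by the algorithm pays at rate $n(t)/m(t)$. Since $P^o_{\rm sum}(t)\le\mathbf p$, we also have $h(t)P^o_{\rm sum}(t)\le n(t)+P^o_{\rm sum}(t)$. Therefore
$$b_j(t)\le\frac1\beta,\qquad \sum_j\int b_j=F,\qquad \sum_j\int b^o_j\le F+E_o. \tag{1}$$

The arrival order is used only in the next lemma.

**Lemma 3.** *If the algorithm serves job $j$ at time $u$, then $(1-\beta)\,h(u)\le h(t)$ for all $t\in[a_j,u]$.*

**Proof:** Job $j$ and the $n(u)-m(u)$ jobs left waiting at time $u$ had all arrived by time $a_j$, so they are all outstanding at time $t$. Hence $n(t)\ge n(u)-m(u)+1>(1-\beta)\,n(u)$, and the claim follows from the definition of $h$. $\square$

We now compare the two bills of a single job. Let $c=\frac1\beta(1-\beta)^{-1/(\alpha-1)}$.

**Lemma 4.** *For every job $j$,*
$$\int b_j\ \le\ \left(\frac1\beta+\Big(1-\frac1\alpha\Big)c\right)(d_j^o-a_j)+\frac1\alpha\int b_j^o .$$

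**Proof:** By (1), the job pays at most $(d_j^o-a_j)/\beta$ before time $d_j^o$. It remains to bound $L=\int_{d_j^o}^\infty b_j(u)\,du$.

Let $a_j\le t\le d_j^o\le u$. By (1) and Lemma 3,
$$b_j(u)^\alpha=b_j(u)^{\alpha-1}\,h(u)\,s_j(u)^\alpha\ \le\ c^{\alpha-1}\,h(t)\,s_j(u)^\alpha , \tag{2}$$
where both sides are zero if $j$ is not served at time $u$. Taking $\alpha$-th roots and integrating over $u\ge d_j^o$ gives
$$L\le c^{1-1/\alpha}\,h(t)^{1/\alpha}\,w_j .$$

Multiply this by $s_j^o(t)/w_j$, whose integral over $[a_j,d_j^o]$ is $1$, and integrate over $t$. We get
$$L\ \le\ \int_{a_j}^{d_j^o}c^{1-1/\alpha}\,b_j^o(t)^{1/\alpha}\,dt\ \le\ \Big(1-\frac1\alpha\Big)c\,(d_j^o-a_j)+\frac1\alpha\int b_j^o ,$$
where the last step is the weighted AM-GM inequality $x^{1-1/\alpha}y^{1/\alpha}\le(1-\frac1\alpha)x+\frac1\alpha y$. $\square$

**Proof of Theorem 1:** Summing Lemma 4 over all jobs and using (1),
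$$F\le\left(\frac1\beta+\Big(1-\frac1\alpha\Big)c\right)F_o+\frac{F+E_o}{\alpha}.$$
As $F$ is finite, we can solve for it:
$$F\ \le\ \left(\frac{\alpha}{\beta(\alpha-1)}+c\right)F_o+\frac{E_o}{\alpha-1}\ =\ \kappa F_o+\frac{E_o}{\alpha-1}\ \le\ \kappa\,(F_o+E_o). \tag{3}$$
The algorithm uses power at most $n(t)$, so $E\le F$, and hence $F+E\le2\kappa(F_o+E_o)$. For $\alpha\ge2$ and $\beta=1/6$, we have $\kappa\le6\,(2+6/5)=19.2$. $\square$

**Proof of Corollary 2:** The algorithm now uses power $\mathbf p$ whenever $n(t)>0$, so we take $h(t)=n(t)/\mathbf p$. A served job again pays at rate $n(t)/m(t)$, and now $h(t)P^o_{\rm sum}(t)\le n(t)$. Thus (1) holds without the term $E_o$. Lemmas 3 and 4 hold with the same proofs, and (3) becomes $F\le\kappa F_o$. $\square$

## 4. All Jobs Available at Time 0

Algorithm EQUI is the rule of Section 3.1 with $\beta=1$, so it serves every outstanding job. Our argument also gives Theorems 6 and 7 of [11].

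**Theorem 5.** *Let $\alpha>1$ and suppose that all jobs arrive at time $0$. Then EQUI is $\frac{2\alpha-1}{\alpha-1}$-competitive for the flow time problem, and $\frac{2(2\alpha-1)}{\alpha-1}$-competitive for the flow time + energy problem.*

**Proof:** Use the same prices as in Section 3.2, so that (1) holds with $\beta=1$. With no later arrivals, $h$ is non-increasing, and hence (2) holds with $c=1$. The rest of the proof is unchanged, with $\frac{\alpha}{\alpha-1}+1$ in place of $\kappa$. $\square$

## 5. Conclusions

In this paper, we reproved the constant competitiveness of Fractional-LCFS-EQUI for the power function $s^\alpha$, $\alpha>1$, under a sum power constraint. At the price $\max\{1,n(t)/\mathbf p\}$, the algorithm's energy bill is exactly its flow time. Each job's bill is at most a $1/\alpha$ fraction of its bill under the optimum, plus a constant times its flow time under the optimum, and summing over the jobs gives the theorem. We do not claim that the resulting constants are tight.
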